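# NOTE ON THE COST OF MOVING A MARKOV PATH TO ITS STATIONARY TRANSITION FREQUENCIES

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Gänssler [10], extending a theorem of Dudley [7], studied the empirical measure $Q_n$ of the first $n$ transitions of a stationary Markov process satisfying Doeblin's condition. If the state space can be covered by $O(\varepsilon^{-s})$ sets of diameter $\varepsilon$, with $s>1$, his theorem shows that $Q_n$ approaches the two-dimensional marginal $P_2$ at the mean speed $n^{-1/(2s)}$. By Kantorovich duality, the pairs $(X_i,X_{i+1})$ can therefore be carried onto $P_2$ by random displacements of this mean size.

However, $X_i$ belongs to two pairs and is in general sent to two different places, so the displaced pairs no longer form a path. We ask how far *the path itself* must be moved, at random, to make its expected transition frequencies exactly $P_2$. Call the least mean displacement $\Delta_n$. Under the above covering condition we prove the following.

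* Doeblin's condition gives no power of $n$. For $s>0$, the worst case among processes with $p^m(x,\cdot)\ge(1-e^{-\kappa m})\nu$ is
$$\mathbb E\Delta_n=\exp\{-(2+o(1))(\kappa s^{-1}\log n)^{1/2}\}.$$
The upper bound holds for each fixed $m$ (Theorem 3.1). It is attained with $m=1$, by a process for which no path at all does better (Theorem 3.2).
* If $P_2$ has a density bounded above and away from zero with respect to the product of its marginals, the full speed returns. Then $\mathbb E\Delta_n=O(n^{-1/(2s)})$ for $s>1$, and $\mathbb E\Delta_n=O((n^{-1}\log n)^{1/2})$ on an interval (Theorem 4.1). The density need only be measurable. These orders are exact when the stationary distribution is uniform on a cube (Corollary 4.1).

Later bounds for dependent samples, such as those of Boissard and Le Gouic [6], Fournier and Guillin [8], and Bobkov and Ledoux [5], move the sample points separately. For the processes it covers, Theorem 4.1 obtains the speeds of [10], and of Ajtai, Komlós and Tusnády [1], under the additional constraint that consecutive pairs remain joined.

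The quantity $\Delta_n$ seems not to have been studied. The closest notion is the Wasserstein projection of Blanchet, Kang and Murthy [4], which concerns independent observations and finitely many moment conditions. The $\bar\rho$-distance [11], [15] prescribes the whole law of the target process, whereas we prescribe only its transition frequencies. The adapted distance in [3] is estimated from independent paths of a fixed length.

Our proofs use the splitting construction of Athreya and Ney [2] and Nummelin [14]. The idea in Lemma 4.3 of freezing a martingale wherever it reaches a threshold is familiar from discrepancy theory [12].

## 2. Definitions and preliminaries

Let $(\mathscr X,d)$ be a compact metric space of diameter at most 1 which satisfies, for some $K\ge1$ and $s>0$,

**Hypothesis $(E_s)$.** *For $0<\varepsilon\le1$, $\mathscr X$ is the union of at most $K\varepsilon^{-s}$ Borel sets of diameter at most $\varepsilon$.*

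Let $X=(X_i)$ be a stationary Markov process in $\mathscr X$ with transition probabilities $p$ and marginal $\pi$. Let $P_2$ be the law of $(X_0,X_1)$ on $S:=\mathscr X\times\mathscr X$, and give $S$ the sum of the coordinate distances as its metric.

For a signed measure $\mu$ on $S$, $\|\mu\|_1$ is its total variation, and
$$\|\mu\|_*:=\sup\{\mu[f]:\|f\|_\infty+\operatorname{Lip}f\le1\}.$$
The metric used in [7] and [10] is $\beta(\mu,\mu'):=\|\mu-\mu'\|_*$. By the Kantorovich–Rubinstein theorem, the least mean distance $W$ in a coupling of $\mu$ and $\mu'$ satisfies $\beta\le W\le2\beta$.

For paths $\mathbf x,\mathbf y\in\mathscr X^{n+1}$ put
$$Q_n^{\mathbf x}:=n^{-1}\sum_{i=0}^{n-1}\delta_{(x_i,x_{i+1})},\qquad d_n(\mathbf x,\mathbf y):=n^{-1}\sum_{i=0}^nd(x_i,y_i).$$
A random path $Y$ is *balanced* if $\mathbb EQ_n^Y=P_2$. We define
$$\Delta_n(\mathbf x):=\inf\{\mathbb E\,d_n(\mathbf x,Y):Y\text{ balanced}\}.\tag{2.1}$$
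The randomness of $Y$ corresponds to the splitting of mass in ordinary transport, and is unavoidable when $P_2$ has no atoms. The function $\Delta_n$ is bounded by 2 and is 1-Lipschitz for $d_n$. Since each state belongs to at most two transitions,
$$\beta(Q_n^{\mathbf x},P_2)\le2\Delta_n(\mathbf x).\tag{2.2}$$

An *observation* of a random path $Y$ is a finitely valued random variable $O$ on the same probability space. We write $Y'$ for a path drawn from the law of $Y$ given $O$, conditionally independently of everything else. The *spread* of $O$ is $\mathbb E\sum_id(Y_i,Y_i')$.

**Lemma 2.1.** *Let $Y$ be a random path with $Y_n=Y_0$, defined jointly with $X$, and let $O$ be an observation of $Y$. Then for every $\eta>0$,*
$$\mathbb E\Delta_n(X)\le\mathbb Ed_n(X,Y)+\mathbb Ed_n(Y,Y')+4\eta+\frac{6n}{\eta}\,\mathbb E\big\|\big(\mathbb E[Q_n^Y\mid O]-(1+\eta)P_2\big)^+\big\|_1 .\tag{2.3}$$

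**Proof.** We may assume $\eta\le1$. Fix a value of $O$. Put $Q:=\mathbb E[Q_n^Y\mid O]$ and $e:=\|(Q-(1+\eta)P_2)^+\|_1$. Let $F$ be the positive set in a Hahn decomposition of $Q-(1+2\eta)P_2$. Then $e\ge\eta Q(F)/(1+2\eta)$, so $Q(F)\le3e/\eta$.

Restrict the conditional law of $Y$ to the paths with no transition in $F$, and divide by $1+2\eta$. The resulting measure $\mathbb L$ has mass $b$ with
$$1-2\eta-3ne/\eta\le b<1.$$
The measure $R:=\int Q_n^{\mathbf y}\,\mathbb L(d\mathbf y)$ satisfies $R\le P_2$. Its two marginals agree, because the paths are closed. Hence $(P_2-R)/(1-b)$ is the two-dimensional marginal of a stationary Markov process, whose path law we call $\mathbb L'$.

The law $\mathbb L+(1-b)\mathbb L'$ is balanced. Thus, for every $\mathbf x$,
$$\Delta_n(\mathbf x)\le\mathbb E[d_n(\mathbf x,Y')\mid O]+2(1-b).$$
Put $\mathbf x=X$, integrate, and use the triangle inequality. $\square$

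We shall also use Freedman's inequality [9]. If a martingale $(M_t)$ starts at 0, has increments bounded by $b$, and has conditional variances with sum at most $V$, then
$$\mathbb P\{\max_t|M_t|\ge h\}\le2\exp\{-h^2/(2V+2bh)\}.\tag{2.4}$$
The letters $c,C$ denote positive constants which depend only on the fixed parameters and may change from line to line.

## 3. The speed under Doeblin's condition

The hypothesis $(D_0)$ of [10] amounts to uniform ergodicity. By [13, Theorem 16.0.2] it holds if and only if, for some $m\ge1$, $\kappa>0$ and probability measure $\nu$,
$$p^m(x,\cdot)\ge(1-\theta)\nu\quad\text{for all }x,\qquad\theta:=e^{-\kappa m}.\tag{3.1}$$
Assume (3.1), write $p^m=(1-\theta)\nu+\theta R$, and put
$$\omega=\omega_n:=(\kappa s^{-1}\log n)^{1/2},\qquad\eta:=e^{-2\omega},\qquad b:=\lceil1/\eta\rceil.$$

The process can be generated in *steps* $[jm,(j+1)m]$. An independent coin declares each step a *renewal* with probability $1-\theta$. The final state of the step is drawn from $\nu$ at a renewal, and from $R$ otherwise. The intermediate states are then drawn from the conditional law of the process given the two end states.

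A *unit* is a path of $b$ such steps, started from $\nu$, whose first and last steps are forced to be renewals. Its *middle* consists of the times $m,\dots,(b-1)m$.

Since $\nu\le(1-\theta)^{-1}\pi$, every transition of a unit has law at most $(1-\theta)^{-2}P_2$. Moreover,
$$\pi=(1-\theta)\sum_{j\ge0}\theta^j\nu R^j,\qquad \nu p^{jm}\le\pi+\theta^j\nu R^j.$$
Hence $\sum_{j<k}\nu p^{jm}\le(k+(1-\theta)^{-1})\pi$ for every $k$. Applying this to the middle gives
$$\text{the sum of the laws of the transitions of a unit is at most }(bm+C)P_2.\tag{3.2}$$

**Lemma 3.1.** *Assume $(E_s)$ and (3.1), and fix $0<\delta<1/3$. For large $n$, a unit has an observation, depending only on its middle, its coins and an independent randomization, such that*

(i) *given the observation, every transition has law at most $n^{1-\delta}P_2$;*

(ii) *the spread is at most $Cb(\log n)^4\exp\{-2(1-3\delta)^{1/2}\omega\}$.*

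**Proof.** For a step $j$, let $j_-$ and $j_+$ be the nearest renewals strictly before and after it. For the first step put $j_-=j$, and for the last put $j_+=j$. Let $I_j$ be the set of times in $[j_-m,(j_++1)m]$, and define
$$L_i:=\max\{|I_j|:i\in I_j\},\qquad\varepsilon_i:=n^{-(1-3\delta)/(sL_i)}.$$
Each $I_j$ contains at most three renewals. A union bound over the intervals of steps containing $i$ therefore gives
$$\mathbb P\{L_i\ge\ell\}\le C\ell^4e^{-\kappa\ell}.$$
Put $L:=(\log n)^{2/3}$. By the arithmetic–geometric mean inequality,
$$\begin{aligned}\mathbb E\varepsilon_i&\le\sum_{\ell\le L}C\ell^4\exp\Big\{-\kappa\ell-\frac{(1-3\delta)\log n}{s\ell}\Big\}+CL^4e^{-\kappa L}\\&\le C(\log n)^4\exp\{-2(1-3\delta)^{1/2}\omega\}.\end{aligned}\tag{3.3}$$

For each $\varepsilon$ fix a partition as in $(E_s)$. The *record* of the unit consists of its coins and, for each middle time $i$, the cell at scale $\varepsilon_i$ containing the state at that time. Given the coins, the part of the record belonging to $I_j$ has at most $K^{|I_j|}n^{1-3\delta}$ possible values. Let $q_j$ be the conditional probability of the value it actually takes, given the coins and the other cells. Then
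$$\mathbb P\{q_j<K^{-|I_j|}n^{2\delta-1}\}\le n^{-\delta}.$$

Call the record *regular* if $|I_j|\le L$ and $q_j\ge K^{-|I_j|}n^{2\delta-1}$ for all $j$. It is irregular with probability at most $Cb(n^{-\delta}+L^4e^{-\kappa L})$, which is at most $\eta$ for large $n$.

Let $Z$ be a transition in step $j$. Given the coins, $Z$ is independent of the states outside $I_j$. Its law given the coins is at most $C^{|I_j|}P_2$, because $\nu\le C\pi$, $\nu\le Cp^m$ and $R\le Cp^m$. Given a regular record, its law is therefore at most
$$C^{|I_j|}q_j^{-1}P_2\le(CK)^Ln^{1-2\delta}P_2\le n^{1-\delta}P_2.$$

The observation is the record, except that it is replaced by a blank if the record is irregular or an independent event of probability $\eta$ occurs. Given a blank, $Z$ has law at most $C\eta^{-1}P_2\le n^{1-\delta}P_2$. This proves (i). A blank has probability at most $2\eta$, and only $2m$ times lie outside the middle, so (ii) follows from (3.3). $\square$

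**Theorem 3.1.** *Under $(E_s)$ and (3.1),*
$$\mathbb E\Delta_n(X)\le\exp\{-(2+o(1))(\kappa s^{-1}\log n)^{1/2}\},$$
*where the term $o(1)$ depends only on $n,K,s,m,\kappa$.*

**Proof.** Fix $\delta$ as in Lemma 3.1, and let $T$ be the largest integer with $Tbm\le n-m$. Let $Y$ run through $T$ consecutive units and then continue according to $p$ up to time $n-m$. Let it finish with a renewal step whose final state is chosen to be $Y_0$. This is possible because $Y_0$ has law $\nu$ and is independent of $Y_m,\dots,Y_{n-m}$.

Over the units, couple $X$ and $Y$ by using the same coins, except where those of $Y$ are forced. The two paths can be made to agree from the end of a common renewal until the next forced step. Thus
$$\mathbb Ed_n(X,Y)\le C(T+b)/n\le C\eta.$$

Observe each unit as in Lemma 3.1, and let $O=(O_1,\dots,O_T)$. Because of the forced renewals, unit $t$ together with $O_t$ is independent of the other observations. The part of $Y$ after the last unit is independent of $O$. Consequently $n\mathbb E[Q_n^Y\mid O]$ has $P_2$-density
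$$\Gamma_0+\Gamma_1+\dots+\Gamma_T,$$
where $\Gamma_0\le Cb$ is nonrandom, and $\Gamma_1,\dots,\Gamma_T$ are independent with $0\le\Gamma_t\le B:=bmn^{1-\delta}$.

By (3.2), the mean of this density is at most $(1+C_1\eta)n$. At almost every point the variances of its terms have sum at most $2Bn$. By (2.4), the density at such a point exceeds $(1+(C_1+1)\eta)n$ with probability at most $2\exp(-c\eta^3n^\delta)$. It never exceeds $Cn^2$.

Apply Lemma 2.1 with $(C_1+1)\eta$ in place of $\eta$. The last term of (2.3) is smaller than every power of $1/n$, and so
$$\mathbb E\Delta_n(X)\le C(\log n)^4\exp\{-2(1-3\delta)^{1/2}\omega\}.$$
Since $\delta$ was arbitrary, the theorem follows. $\square$

**Theorem 3.2.** *For all $s,\kappa>0$ there are a space satisfying $(E_s)$ with $K=2$, and a process satisfying (3.1) with $m=1$, such that*
$$\inf_{\mathbf x}\Delta_n(\mathbf x)\ge\exp\{-(2+o(1))(\kappa s^{-1}\log n)^{1/2}\}.$$

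**Proof.** Let $\mathscr X$ be the space of binary sequences, with $d(x,y):=2^{-q/s}$, where $q$ is the length of the longest common initial segment. This space satisfies $(E_s)$ with $K=2$.

Write $x=(v(x),h(x))$, where $h(x)$ consists of the digits in positions $1,4,9,\dots$ and $v(x)\in\mathscr V$ consists of the other digits. By the Borel isomorphism theorem, we may identify the range of $h$ with the set $\bigcup_{\ell\ge0}\mathscr V^\ell$ of finite words over $\mathscr V$. Let $w(x)$ be the word $h(x)$ followed by the letter $v(x)$.

From $x$ the process moves to $(v',h')$, chosen as follows. The letter $v'$ is drawn from the fair coin measure $\lambda$ on $\mathscr V$. Independently, $h'=w(x)$ with probability $\theta=e^{-\kappa}$, and $h'$ is the empty word otherwise. Then (3.1) holds with $m=1$. Under $\pi$ the word $w$ has length $\ell$ with probability $(1-\theta)\theta^{\ell-1}$, and given this its law is $\lambda^\ell$.

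Let $Y$ be balanced. Almost surely, each $h(Y_{i+1})$ is either empty or equal to $w(Y_i)$. Hence, if $w(Y_i)$ has length $\ell\le i+1$, then
$$w(Y_i)=(v(Y_{i-\ell+1}),\dots,v(Y_i)).\tag{3.4}$$

Take $\ell:=\lceil\omega/\kappa\rceil$, and let $q$ be the least positive integer with $\ell(q-q^{1/2})\ge\log_2(2n)$. Given $\mathbf x$, let $F\subset\mathscr V^\ell$ consist of the words which agree, in all digits of position at most $q$, with one of the words
$$(v(x_{i-\ell+1}),\dots,v(x_i)),\qquad\ell-1\le i<n.$$
By the choice of $q$, $\lambda^\ell(F)\le1/2$.

The average of the laws of $Y_0,\dots,Y_{n-1}$ is $\pi$. So the expected number of $i\in[\ell-1,n)$ with $w(Y_i)\in\mathscr V^\ell\setminus F$ is at least $\frac n2(1-\theta)\theta^{\ell-1}-\ell$. By (3.4), for each such $i$ there is a $j\in(i-\ell,i]$ with $d(x_j,Y_j)\ge2^{-q/s}$. Therefore
$$\Delta_n(\mathbf x)\ge\ell^{-1}2^{-q/s}\big\{\tfrac12(1-\theta)\theta^{\ell-1}-\ell/n\big\}.$$
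Both $\theta^\ell$ and $2^{-q/s}$ equal $e^{-(1+o(1))\omega}$. $\square$

For $s>1$, Theorem 3.1 of [10] applies to this example with $k=2s$. Its transitions can thus be moved separately at mean cost $O(n^{-1/(2s)})$, while the cost of moving its path decays more slowly than every power of $n$.

## 4. Transition densities bounded above and below

Throughout this section we assume

**Hypothesis $(B)$.** *$P_2$ has a density $g$ with respect to $\pi^2:=\pi\otimes\pi$, and $a\le g\le1/a$ for some $0<a\le1$.*

We treat two cases together:

(I) $(E_s)$ holds with $s>1$, and $r(n):=n^{-1/(2s)}$;

(II) $\mathscr X=[0,1]$, $s:=1$, and $r(n):=(n^{-1}\log n)^{1/2}$.

For the upper bound we may assume that $\pi$ has no atoms. Indeed, attach to each state an independent uniform coordinate which $d$ ignores. Lemma 2.1 and the inequality $W\le2\beta$ remain valid for this pseudometric, and a balanced path of the enlarged process projects to a balanced path of the original one. Densities are taken with respect to powers of $\pi$ and are identified with the corresponding measures.

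**Lemma 4.1.** *For every integer $N\ge1$ there is a partition $\mathscr P_N$ into $N$ sets of $\pi$-measure $1/N$ whose average diameter is at most $CN^{-1/s}$.*

**Proof.** In case (II), take consecutive quantile intervals, splitting atoms by means of the extra coordinate.

In case (I), put $\varepsilon_i:=2^iN^{-1/s}$. In round $i=0,1,\dots$, divide what remains of the space into at most $K\varepsilon_i^{-s}$ sets of diameter at most $\varepsilon_i$. From each, remove as many pieces of measure $1/N$ as possible. At most measure $K2^{-is}$ then remains. Once $\varepsilon_i\ge1$, cut up the entire remainder, whose measure is a multiple of $1/N$. The average diameter is at most $\varepsilon_0+\sum_{i\ge1}K2^{-(i-1)s}\varepsilon_i\le C\varepsilon_0$. $\square$

The next lemma is the known estimate for unconstrained transport.

**Lemma 4.2** ([7], [5]). *Let $n\ge2$, and let $\mu$ be a random probability measure on $S$ with $\operatorname{Var}\mu[f]\le Cn^{-1}\pi^2[f^2]$ for all bounded measurable $f$. Then $\mathbb E\|\mu-\mathbb E\mu\|_*\le C'r(n)$.*

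**Proof.** In case (I), choose $I$ with $2^I$ of order $n^{1/(2s)}$. As in [7], take nested partitions of $S$ at levels $i\le I$, with at most $C4^{is}$ cells of diameter at most $C2^{-i}$. Telescoping a Lipschitz function along them and using Schwarz's inequality gives the bound
$$C2^{-I}+C\sum_{i\le I}2^{-i}(4^{is}/n)^{1/2}\le Cr(n).$$
In case (II), Proposition 2 of [5] gives, for probability measures on the unit square and $t>0$,
$$W(\mu,\mu')\le C\Big(\sum_{k\in\mathbb Z^2\setminus\{0\}}|k|^{-2}e^{-2|k|^2t}\big|(\mu-\mu')[e^{i\langle k,\cdot\rangle}]\big|^2\Big)^{1/2}+Ct^{1/2}.$$
Take $\mu'=\mathbb E\mu$ and $t=1/n$. $\square$

A *strand* is a Markov path $Y_0,\dots,Y_\Lambda$, not necessarily homogeneous, with $Y_0\sim\pi$ and transition densities in $[a/2,2/a]$, together with nonrandom times
$$0=i_0<i_1<\dots<i_T=\Lambda,$$
called *posts*. We require that $\ell_t:=i_t-i_{t-1}\ge3$, and that every transition into or out of a post has density 1. *Block* $t$ consists of the states strictly between $i_{t-1}$ and $i_t$. The blocks and the states at the posts are mutually independent.

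The next lemma is the main step. In case (I), observing all states at resolution $r(T)$ leaves only a bounded number of transitions, on average, in each pair of cells, so that some pairs are overfull and others empty. We avoid this by observing a block more coarsely whenever it passes through a place where the accumulated error is already large.

**Lemma 4.3.** *Fix $A\ge1$ and $0<\eta<1$. For all sufficiently large $T$, every strand with $\sum_t\ell_t^3\le AT$ and $\max_t\ell_t\le T^{1/10}$ has an observation $O$, depending only on $Y_1,\dots,Y_{\Lambda-1}$ and an independent randomization, with the following properties. Put*
$$D:=\Lambda\big(\mathbb E[Q_\Lambda^Y\mid O]-\mathbb EQ_\Lambda^Y\big).$$

(i) *The spread of $O$ is at most $CTr(T)$.*

(ii) *$D=D'+D''$, where $D',D''$ are functions of $O$, $|D'|\le\eta T$ almost everywhere, and $\mathbb E\|D''\|_1\le T^{-10}$.*

(iii) *$D$ has total mass zero and equal marginals, and $\mathbb E\|D\|_*\le CTr(T)$.*

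**Proof.** Assertion (iii) holds for every observation of the stated kind. The marginals agree because $Y_0$ and $Y_\Lambda$ are independent of $O$. The sums of $f(Y_i,Y_{i+1})$ between consecutive posts are 1-dependent, with second moments at most $C\ell_t^2\pi^2[f^2]$. Lemma 4.2 and Jensen's inequality then give the bound on $\mathbb E\|D\|_*$.

*Parameters.* Let $\lambda\ge1$ be a large constant. In case (I), choose $\alpha\in(1/s,1)$ and put
$$N:=\lfloor(T/\lambda)^{1/2}\rfloor,\qquad J:=\lfloor\tfrac12\log_2N\rfloor.$$
In case (II), put $\alpha:=1/2$, $N:=\lfloor(T/(\lambda\log T))^{1/2}\rfloor$ and $J:=0$. In both cases let $\gamma:=(1-\alpha)/3$.

Let $w_0,\dots,w_J$ be probabilities proportional to $2^{-\alpha j}$. Put $h_j:=\eta'2^{-\gamma j}T$, where the constant $\eta'>0$ is so small that $6\sum_{j\ge0}h_j\le\eta T/2$.

*The posts.* For $0<t<T$, observe the cell $B_t\in\mathscr P_N$ containing $Y_{i_t}$. This changes the sum of the densities of the transitions by
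$$D_0(y,y')=\sum_{0<t<T}\big\{\phi_t(y)(N1_{B_t}(y')-1)+N1_{B_t}(y)-1\big\},$$
where $\phi_t\le2/a$ is the density of the last state of block $t$. The summands are independent and centered, and their absolute values and variances are at most $CN$. By (2.4), the restriction of $D_0$ to $\{|D_0|>\eta T/2\}$ has expected total variation at most $CNTe^{-cT/N}$. We assign this part to $D''$ and the rest of $D_0$ to $D'$.

Similarly, except with probability $2Ne^{-cT/N}$, no cell occurs more than $2T/N$ times among the $B_t$. In the exceptional case we observe nothing further, which has a negligible effect on the spread. From now on we condition on nonexceptional values of the $B_t$.

*Marks and pictures.* The *marks* of block $t$ are the $\ell_t$ transitions between its two posts, with the state at each post replaced by its cell. They lie in the disjoint union
$$\mathscr Z:=S\sqcup(\mathscr P_N\times\mathscr X)\sqcup(\mathscr X\times\mathscr P_N).$$
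Densities on $\mathscr Z$ refer to products of $\pi$ and the uniform distribution on $\mathscr P_N$. The first and last blocks will remain unobserved. The densities of the marks of all the other blocks have sum at most $CT$.

For $0\le j\le J$, put $N_{t,j}:=\lfloor N2^{-j}/\ell_t\rfloor$, which is at least 1. The *$j$-picture* of block $t$ is the list of cells of $\mathscr P_{N_{t,j}}$ containing its states.

Given the $j$-picture, each state of the block has density at most $CN_{t,j}$, and each adjacent pair has density at most $CN_{t,j}^2$. To see this, condition also on the remaining states. The density is then a normalized product of at most three factors in $[a/2,2/a]$. It follows that
$$\text{given its }j\text{-picture, the mark densities of a block have sum at most }CN^22^{-j}.\tag{4.1}$$

*The blocks.* We observe the blocks $t=2,\dots,T-1$ in order. Let $\mathscr F_t$ be generated by the observations up to block $t$. We simultaneously construct $\mathscr F_t$-measurable functions $M_{t,j}$ on $\mathscr Z$, starting from $M_{1,j}=0$.

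Given $\mathscr F_{t-1}$, define the following sets for $0\le j\le J$.

* $F_{t,j}:=\{z\in\mathscr Z:|M_{t-1,j}(z)|>h_j\}$.
* $G_{t,j}$ is the set of values of block $t$ which have no mark in $F_{t,j}$.
* $H_{t,j}$ is the set of values in $G_{t,j}$ whose $j$-picture gives $G_{t,j}$ conditional probability at least $1/2$.

Draw $\zeta_t$ independently with distribution $(w_j)$. Let $\sigma_t$ be the least $j\in[\zeta_t,J]$ for which the block lies in $H_{t,j}$, with $\sigma_t=\infty$ if there is none. Observe $\sigma_t$ and, if it is finite, the $\sigma_t$-picture.

Let $\Gamma_t$ be the sum of the mark densities of block $t$ given $\mathscr F_t$. For $j=0,\dots,J,\infty$, put
$$M_{t,j}:=M_{t-1,j}+\Gamma_t1_{\{\sigma_t=j\}}-\mathbb E[\Gamma_t1_{\{\sigma_t=j\}}\mid\mathscr F_{t-1}].$$
There are only finitely many histories, so the pointwise statements below hold outside a single null set.

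*Bounds for the martingales.* Let $j\le J$. Given $\mathscr F_{t-1}$ and the value of the block, the probability that $\sigma_t=j$ lies between $w_j1_{H_{t,j}}$ and $1_{H_{t,j}}$. Hence, on $\{\sigma_t=j\}$, the law of the block given $\mathscr F_t$ is at most $2w_j^{-1}1_{G_{t,j}}$ times its law given the picture alone. By (4.1),
$$0\le\Gamma_t1_{\{\sigma_t=j\}}\le b_j:=CN^22^{-3\gamma j},$$
and this function vanishes on $F_{t,j}$. Thus $M_{t,j}(z)$ stops moving once its absolute value exceeds $h_j$. If $\lambda$ is large enough, then $b_j\le h_j$, and so
$$|M_{t,j}|\le2h_j.\tag{4.2}$$

Block $t$ is independent of $\mathscr F_{t-1}$, so $\sum_t\mathbb E[\Gamma_t\mid\mathscr F_{t-1}]\le CT$. The conditional variances of $M_{\cdot,j}(z)$ therefore have sum at most $Cb_jT$. By (2.4),
$$\mathbb P\{z\in F_{t,j}\}\le\tau_j:=2\exp(-c2^{\gamma j}T/N^2),$$
with $c$ independent of $\lambda$. In both cases we can now fix $\lambda$ so that $\tau_J\le T^{-12}$ for large $T$.

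A fixed value $\xi$ of the block lies outside $G_{t,j}$ with probability at most $\ell_t\tau_j$. Apply Markov's inequality to the conditional probability of the complement of $G_{t,j}$ given the picture of $\xi$. It shows that $\xi$ lies outside $H_{t,j}$ with probability at most $3\ell_t\tau_j$. Consequently, with $\tau_{-1}:=0$,
$$\mathbb P\{\sigma_t=j\mid\text{block }t\}\le w_j+3\ell_t\tau_{j-1},\qquad\mathbb P\{\sigma_t=\infty\}\le3\ell_t\tau_J.\tag{4.3}$$

*Proof of (i).* By Lemma 4.1 and (4.3), an observed block contributes to the spread at most
$$C\ell_t\sum_{j=0}^J(w_j+3\ell_t\tau_{j-1})(2^j\ell_t/N)^{1/s}+3\ell_t^2\tau_J\le C\ell_t^3N^{-1/s}.$$
Here we used $\alpha>1/s$ in case (I), and $J=0$ in case (II). Each inner post contributes at most $CN^{-1/s}$, and the unobserved states together contribute at most $CT^{1/10}$. Since $N^{-1/s}\le Cr(T)$, (i) follows.

*Proof of (ii).* Later observations depend on block $t$ only through its own observation. So its law given the complete observation $O$ is its law given $\mathscr F_t$. Also, given $O$, the state at an inner post has law $\pi(\cdot\mid B_t)$, independently of the blocks.

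Write $B(y)$ for the cell of $\mathscr P_N$ containing $y$. For a function $M$ on $\mathscr Z$ put
$$\widetilde M(y,y'):=M(y,y')+M(B(y),y')+M(y,B(y')).$$
The preceding remarks show that
$$D=D_0+\sum_{j=0}^J\widetilde M_{T-1,j}+\widetilde M_{T-1,\infty}.$$
By (4.2), the sum over $j$ is at most $6\sum_jh_j\le\eta T/2$ in absolute value. We assign it to $D'$. By (4.3), the last term has expected total variation at most $6\tau_J\sum_t\ell_t^2\le CT^{-11}$. We assign it to $D''$. $\square$

**Theorem 4.1.** *Assume $(B)$. If $(E_s)$ holds with $s>1$, there is a constant $C=C(K,s,a)$ such that*
$$\mathbb E\Delta_n(X)\le Cn^{-1/(2s)}\qquad\text{for all }n\ge2.$$
*If $\mathscr X=[0,1]$, then $\mathbb E\Delta_n(X)\le C(a)(n^{-1}\log n)^{1/2}$ for all $n\ge2$.*

**Proof.** We may assume that $n$ is large. We cut the path into strands of geometrically decreasing lengths, and let each strand cancel the error left by its predecessor.

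*The coins.* Write $g=a/2+(1-a/2)g_0$. Then $g_0$ is doubly stochastic and takes values in $[a/2,2/a]$. Generate $X$ with an independent coin for each transition. With probability $a/2$ the transition is *free*, with density 1, and otherwise it has density $g_0$. If $\varphi$ is the proportion of free transitions, then
$$\mathbb E[Q_n^X\mid\text{coins}]=(\varphi+(1-\varphi)g_0)\pi^2\le(1+C|\varphi-a/2|)P_2,\tag{4.4}$$
and $\mathbb E|\varphi-a/2|\le n^{-1/2}$.

Call a time $0<i<n$ a post if it is divisible by 3 and both adjacent transitions are free. Call a block *adjustable* if it consists of two states joined by a free transition. If the coins are continued indefinitely, the successive blocks have independent and identically distributed patterns. Their lengths have exponential tails, and each is adjustable with probability $(a/2)^3$.

For a suitable $A=A(a)$, the following therefore hold with probability $1-O(1/n)$:

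* every block, and each of the two pieces before the first post and after the last, has length at most $A\log n$;
* any $k\ge n^{1/2}$ consecutive blocks include at least $k/A$ adjustable ones and satisfy $\sum\ell_t^3\le Ak$.

For the second assertion, use the bound $Ck^6$ for the twelfth moment of a centered sum of $k$ such variables, and sum over at most $n^2$ stretches of blocks. As $\Delta_n\le2$, we may condition on coins with these two properties.

*The groups.* Let $T$ be the number of blocks, so that $cn\le T\le n$. Form consecutive groups of $T_u:=\lfloor2^{-u}T\rfloor$ blocks, $u=1,\dots,U$, where $U$ is the last index with $T_U\ge n^{1/2}$. Only $O(n^{1/2})$ states lie outside the groups, and they will not be observed. Let $k_u\ge T_u/A$ be the number of adjustable blocks in group $u$. We use Lemma 4.3 with $\eta:=1/(12A)$.

We construct $Y$ and observations $O_1,\dots,O_U$ one group at a time. Put $v_1:=0$. For $u\ge2$, given the earlier observations, put
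$$v_u:=-D'_{u-1}/k_u.$$
Since $T_{u-1}\le3T_u$, we have $|v_u|\le1/4$. Write $v^{(1)},v^{(2)}$ for the marginal densities of $v$, and $\bar v$ for its integral.

Each adjustable block of $X$ in group $u$ has law $\pi^2$. Replace it, using an optimal coupling independently for each block, by a pair with density
$$1+v_u(y,y')-v_u^{(1)}(y).\tag{4.5}$$
Leave the other states unchanged. The function (4.5) is a transition density with values in $[1/2,3/2]$. So, given the earlier observations, the modified group is a strand. Lemma 4.3 supplies $O_u$ and $D_u=D_u'+D_u''$.

Finally, the pieces before the first post and after the last are independent of the rest of the path, and $X_0$ and $X_n$ both have law $\pi$. We may therefore redraw the last piece, keeping its law, so that $Y_n=Y_0$. This does not change the conditional law of any transition given $O:=(O_1,\dots,O_U)$.

*Cancellation.* After the replacement (4.5), the three transitions meeting an adjustable block have densities
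$$1,\qquad1+v_u(y,y')-v_u^{(1)}(y),\qquad1+v_u^{(2)}(y)-\bar v_u.$$
Their sum is $3+v_u+e_u$, where $e_u(y,y'):=v_u^{(2)}(y)-v_u^{(1)}(y)-\bar v_u$. Because $D_{u-1}$ has mass zero and equal marginals,
$$k_u\|e_u\|_1\le3\|D''_{u-1}\|_1.$$
The later observations depend on group $u$ only through $O_1,\dots,O_u$. Hence
$$\begin{aligned}n\mathbb E[Q_n^Y\mid O]-n\mathbb EQ_n^X&=\sum_{u=1}^UD_u+\sum_{u=2}^Uk_u(v_u+e_u)\\&=D_U'+\sum_{u=1}^UD_u''+\sum_{u=2}^Uk_ue_u.\end{aligned}\tag{4.6}$$
Here $|D'_U|\le Cn^{1/2}$, and the last two sums have expected total variation $O(n^{-5})$.

*The cost.* We have $\|v^{(1)}\otimes1\|_*\le\|v\|_*$ and $W\le2\beta$. The expected total displacement caused by (4.5) in group $u\ge2$ is therefore at most
$$4\,\mathbb E\|D'_{u-1}\|_*\le CT_{u-1}r(T_{u-1}),$$
by Lemma 4.3 (ii) and (iii). Moreover $T_ur(T_u)\le2^{-u/2}nr(n)$. Together with Lemma 4.3 (i), this gives
$$\mathbb Ed_n(X,Y)+\mathbb Ed_n(Y,Y')\le Cr(n).$$

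Apply Lemma 2.1, conditionally on the coins, with $C(|\varphi-a/2|+n^{-1/2})$ in the role of $\eta$. By (4.4), (4.6) and $\pi^2\le a^{-1}P_2$, the last term of (2.3) is $O(n^{-4})$. Averaging over the coins completes the proof. $\square$

On a cube, keeping the transitions joined therefore costs only a constant factor.

**Corollary 4.1.** *Let $\mathscr X=[0,1]^s$ with the maximum metric, let $\pi$ be Lebesgue measure, and assume $(B)$. As $n\to\infty$, both $\mathbb E\Delta_n(X)$ and $\mathbb E\beta(Q_n^X,P_2)$ have exact order $n^{-1/(2s)}$ if $s\ge2$, and exact order $(n^{-1}\log n)^{1/2}$ if $s=1$.*

**Proof.** By (2.2) and Theorem 4.1, it suffices to bound $\mathbb E\beta$ from below. The $cn^{-1/(2s)}$-neighborhood of any $n$ points of $S$ has $P_2$-measure at most $1/2$. This settles the case $s\ge2$.

For $s=1$, condition on coins with the two properties listed in the preceding proof. The adjustable blocks are $k\ge cn$ independent uniform points of the square. Let $\mu$ be their empirical measure. Conditioning further on these points changes the mean of $nQ_n^X$ by
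$$k(\mu-\pi^2)+k\,\pi\otimes(\mu^{(1)}-\pi)+k(\mu^{(2)}-\pi)\otimes\pi.$$
The theorem of Ajtai, Komlós and Tusnády [1] states that $\mathbb EW(\mu,\pi^2)$ has order $(k^{-1}\log k)^{1/2}$. So the first term has expected $\|\cdot\|_*$-norm at least $c(n\log n)^{1/2}$. The other two terms are one-dimensional empirical errors and have expected norm $O(n^{1/2})$. By (4.4), the same is true of $n\mathbb E[Q_n^X\mid\text{coins}]-nP_2$. Jensen's inequality gives the assertion. $\square$

We have not determined the worst-case speed when only one of the two bounds in $(B)$ is imposed.
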